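# Counting with Deep Attention and LayerNorm: Finite Caps, Norm Scaling and Digit Order

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model reports a count as a string of digits. We determine the norm this requires in causal transformers without positional encoding, at any fixed depth and for any placement of layer normalization. First, every architecture has a finite cap at every norm budget. Beyond some length, no choice of weights gives the last digit of the count, or its leading digit. This holds in exact arithmetic, with stability constant zero, with no margin, and with weights chosen afresh for each length. In a ReLU network only the queries and keys need to be bounded. Second, we find the rate when the dynamic range is polylogarithmic. With $D\ge2$ attention layers, producing the last base-$b$ digit of a count up to $L$ after $T$ generated tokens takes query and key norm $(L/b^T)^{1/(D-1)}$, up to logarithmic factors. In particular, writing the least significant digit first costs a power of $L$, while two layers write the whole numeral, most significant digit first, at norm $O(\sqrt{\log L})$. The cap rests on a quasianalyticity theorem: on a run of identical tokens, every activation either vanishes eventually or is asymptotic to a product of powers of iterated logarithms.

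## 1 Introduction

Transformers that count well on short inputs often fail on long ones. Shaffy, Dhakal, Shrestha and Ross (2026) relate this failure to the size of the parameters. For a single attention head, they show that reading a count by regression needs a norm polynomial in the maximum length $L$. They also show that bare pre-normalization, which bounds the attention scores, imposes a finite cap on the length. They propose, as a hypothesis, that a norm budget limits larger models in the same way.

Three things make the hypothesis hard to prove. In a deep causal model, each position computes its own function of the count so far, and later layers aggregate all of them. Layer normalization (LN) with stability constant zero turns any nonzero signal into one of unit size, so Lipschitz estimates do not apply. Finally, the weights may depend on $L$, so it is not enough to defeat one model at a time.

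We prove the hypothesis for models of arbitrary depth without positional encoding that answer in digits. Our contributions are these:

- **A finite cap at every depth.** For each architecture and budget there is a length up to which no weights give the last digit correctly (Theorem 1). No assumption is made on precision or margin.
- **The geometry of deep counting.** On a run of $n$ equal tokens, every activation is eventually zero or asymptotic to $c\,n^{a_0}(\log n)^{a_1}(\log\log n)^{a_2}\cdots$. A normalized representation therefore traces a path of finite length.
- **A tight scaling law.** With $D$ attention layers, budget $B$ and $T$ generated tokens, the supported length is $b^TB^{D-1}$, up to logarithmic factors (Theorem 2). No placement of LN improves the exponent.
- **Digit order.** At polylogarithmic budget, a model must generate almost as many tokens as the count has digits before it can give the last one. Writing the leading digits first achieves this (Theorem 3).

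## 2 Related work

Bounds for deep softmax models usually limit either amplification or arithmetic. Hahn (2020) and Yehudai et al. (2024) use Lipschitz estimates. Chiang and Cholak (2022) show that LN with zero stability constant escapes such estimates. Under fixed precision, causal transformers reduce to the counting language C-RASP (Yang and Chiang, 2024), which cannot count modulo two (Huang et al., 2025). Nowak et al. (2026) exclude modular counting for another finite arithmetic. Theorem 1 needs neither kind of restriction.

In exact arithmetic, the parity lower bounds of Kozachinskiy et al. (2026), Hsu (2026) and Zhu and Chiang (2026) concern one attention layer. Deeper models compute parity when given suitable positional encodings (Chiang and Cholak, 2022; Kozachinskiy et al., 2026) or averaging hard attention (Petty et al., 2026). Amiri et al. (2025) bound the number of generated tokens needed under unique hard attention. Theorem 2 gives the cost between bounded softmax attention and the hard limit.

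The methods have several sources. Counting polynomial pieces and folding by triangle waves follow Telgarsky (2016). Quasianalytic classes with iterated-logarithm expansions go back to Ilyashenko and to Écalle (1992), and our recursive definition is modelled on Speissegger (2018). We need closure under discrete summation with values in a Banach space, so we build a class with that property, using classical Gevrey and Euler–Maclaurin ideas. Length-dependent weights are handled with an embedding theorem of van den Dries, Macintyre and Marker (1994).

## 3 Problem setup

A prompt is $\vdash x\,\#$, where $\vdash$ is a start symbol, $\#$ is a boundary symbol, and $x$ is a string of at most $L$ spaces $\mathtt s$ and letters $\mathtt a$. Let $n$ be the number of spaces. The model responds greedily with tokens from $\{0,\dots,b-1\}$, for a fixed base $b\ge2$. Ties are broken in a fixed order. Throughout, $L\ge4$.

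**Model.** An *architecture* is a finite acyclic circuit that is evaluated at every position. Its inputs are the indicators of the token at that position, and $b$ of its gates are the logits. Each gate is one of the following:

1. an affine combination of earlier gates, or a product of two;
2. ReLU, or a *smooth activation*, GELU or SiLU;
3. the normalizer $\nu(x)=(\max\{x,0\}+\varepsilon)^{-1/2}$, set to $0$ when the bracket vanishes;
4. a delay, which returns the value of an earlier gate at the previous position, and $0$ at the first position;
5. a softmax or linear attention head,
$$
h(i)=\frac{\sum_{j\le i}e^{q(i)\cdot k(j)}v(j)}{\sum_{j\le i}e^{q(i)\cdot k(j)}}
\qquad\text{or}\qquad
h(i)=\sum_{j\le i}\bigl(q(i)\cdot k(j)\bigr)v(j),
$$
where $v$ and the coordinates of $q,k\in\mathbb R^d$ are earlier gates.

The parameters are the real affine weights and $\varepsilon\ge0$. The *depth* $D$ is the largest number of heads on a path. These gates express multi-head attention, residual connections, gated feed-forward layers, short convolutions, and LayerNorm or RMSNorm in any position.

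**Budget and dynamic range.** Parameters have *budget* $B$ on a set of runs if, on those runs, every softmax query and key has norm at most $B$, and every input to a smooth activation has absolute value at most $B$.

They have *dynamic range* $p$ if all weights are at most $2^p$ in absolute value, $2^{-p}\le\varepsilon\le1$, and every generated token wins by a logit margin of at least $2^{-p}$. Arithmetic is always exact.

**Why this budget and this read-out.** Softmax heads average their values, and LN has bounded output. So in a standard softmax transformer, a bound on all weights gives a budget that is polynomial in that bound and independent of length. Lower bounds on $B$ are therefore also lower bounds on weight norms.

We use digits because the other read-outs grow for simpler reasons. A regression output has to reach the value $L$, and a dense classifier stores $L+1$ vectors. A digit has bounded size and needs only a fixed vocabulary.

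## 4 Counting with digits

Proofs are in the appendices.

### 4.1 Exact normalization: a finite cap at every depth

**Theorem 1 (Finite cap).** *Fix an architecture, a budget $B$ and an integer $T\ge0$.*

*(a) Let $y(1),y(2),\dots$ be a sequence of digits that is not eventually constant. There is a finite $L_{\rm cap}$ such that no parameters of budget $B$ generate $y(n)$ as token $T+1$ on $\vdash\mathtt s^n\#$ for all $n\le L_{\rm cap}$.*

*(b) Suppose one parameter setting has budget $B$ on all the prompts $\vdash\mathtt s^n\#$. Then the value of each gate at $\#$ is either zero for all large $n$ or asymptotic to a finite product*
$$
c\,n^{a_0}(\log n)^{a_1}(\log\log n)^{a_2}\cdots,\qquad c\ne0,\quad a_j\in\mathbb Q .
$$
*The same holds for the difference between its values at $n$ and $n-1$.*

Neither the last digit nor the leading digit of $n$ is eventually constant. So the ordinary numeral has a finite cap in both writing orders. For a ReLU network the theorem restricts only queries and keys, and no growth of the other weights removes the cap. If all heads are also linear, it restricts nothing at all.

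**The path of the counts.** The iterated logarithms in part (b) do occur. A uniform head produces a signal of order $1/n$, and averaging that signal gives $(\log n)/n$. Normalizing the pair gives $1/\log n$. Averaging the product $1/(j\log j)$ gives $(\log\log n)/n$, and the process can be continued.

By part (b), each coordinate of a bounded representation is eventually monotone. The counts thus lie on a convergent path of finite length. This is the general form of the segment and the arc found by Shaffy et al. for one layer.

**Why normalization cannot create oscillation.** Suppose two heads agreed to every order in $1/n$ and differed by $(-1)^ne^{-n}$. Exact LN would recover parity from their difference, and no asymptotic expansion would reveal this. We show that activations extend holomorphically in $n$ to a sector wider than a half-plane, with good control of the remainders. On such a sector, a function whose expansion vanishes is identically zero.

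To treat all weights at once, we pass to a limit in which the weights are formal series in infinitesimals. The same argument then applies to the coefficients.

### 4.2 The rate of growth

**Theorem 2 (Norm scaling).** *Consider the task of generating $n\bmod b$ as token $T+1$ on all prompts with $|x|\le L$. The first $T$ tokens are unconstrained.*

*(a) Suppose a circuit of depth $D\ge1$ with at most $p$ gates solves the task with budget $B\ge1$ and dynamic range $p\ge\log_2L$. Then*
$$
L\le b^{T}B^{D-1}p^{\,c},
$$
*where $c$ depends only on $b$ and the length of the longest path in the circuit.*

*(b) For each $D\ge2$, one architecture of depth $D$ solves the task for all $L$ and all $T\le\log_bL$, with dynamic range $O(\log L)$ and budget*
$$
B=O\Bigl((L/b^T)^{1/(D-1)}\sqrt{\log L}\Bigr).
$$

Part (a) lets the width grow, and it depends only logarithmically on the weights, the margin and $\varepsilon$. For $T=0$ it forces $B\ge L^{1/(D-1)-o(1)}$ even when LN amplifies by $\exp(L^{o(1)})$.

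**Why a layer is worth a factor $B$.** The first layer measures the count, and each later layer can subdivide its range. Scores reach size $B^2$, but the largest score is a convex function of the query. Along a smooth path of queries it is nearly affine on each of about $B$ intervals, and on each of these the head behaves like a piecewise polynomial of low degree with few pieces. Conversely, a head of budget $B$ can round to the nearest of about $B$ integers, which folds the range $B$ times.

### 4.3 Digit order, compared

**Theorem 3 (Leading digits first).** *One architecture of depth two writes $n$ with $\lceil\log_b(L+1)\rceil$ digits, padded with zeros and most significant digit first, with budget $O(\sqrt{\log L})$ and dynamic range $O(\log L)$.*

| Output | Budget for length $L$ | Length at budget $B$ |
|---|---|---|
| Last digit at once | $L^{1/(D-1)}$ | $B^{D-1}$ |
| Last digit after $T$ tokens | $(L/b^T)^{1/(D-1)}$ | $b^TB^{D-1}$ |
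| Padded numeral, leading digits first | $O(\sqrt{\log L})$ | at least $e^{\Omega(B^2)}$ |

*Table 1: Costs at fixed depth $D\ge2$ and polylogarithmic dynamic range. The first two rows are tight up to powers of $\log L$.*

When $B$ and $p$ are polylogarithmic, Theorem 2(a) gives $T\ge\log_bL-O(\log\log L)$. So no way of using the generated tokens is appreciably shorter than writing out the other digits.

## 5 Conclusion

A norm budget limits counting at every fixed depth, and exact normalization does not lift the limit. At polylogarithmic dynamic range, each attention layer after the first multiplies the supported length by about $B$, and each generated token multiplies it by $b$.

**Implications for length generalization.** Once a model's budget is fixed, there is a length up to which no weights within that budget write all counts correctly. More training data cannot change this. The format of the answer matters as well: reversing a padded numeral changes its cost from $O(\sqrt{\log L})$ to at least a power of $L$.

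**Limitations.** Theorem 1 gives no explicit value for $L_{\rm cap}$, and we do not know whether the rate in Theorem 2 persists at unlimited dynamic range. The lower bounds do not cover positional encodings. The constructions use several gated feed-forward sublayers between attention layers. We make no claim about training.

## A Conventions

In both lower bounds, we clip every coordinate of a softmax query or key, and every input to a smooth activation, to $[-B,B]$. This uses only affine and ReLU gates and changes no run of budget $B$. These quantities are then bounded on all inputs.

Fix a string $z$ of digits and consider the inputs $\vdash\mathtt s^n\#z$. For a gate $g$, let $g_0(n)$ be its value at the $n$th space. For $t\ge1$, let $g_t(n)$ be its value at the $t$th token of $\#z$. We call these the *sequences* of $g$.

By causality, a head with query $q_t(n)$ sees three kinds of terms:

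- the start symbol, whose key and value are constants;
- the spaces $j\le n$, with keys $k_0(j)$ and values $v_0(j)$;
- the suffix tokens $1\le t'\le t$, with keys $k_{t'}(n)$ and values $v_{t'}(n)$.

## B A quasianalytic class closed under summation

Put $\ell_0(z)=z$ and $\ell_{j+1}=\log\ell_j$. A *monomial* is a finite product $\mathfrak m=\prod_j\ell_j^{a_j}$ with rational exponents. A *sector* is a set
$$
\Omega=\{|z|>R,\ |\arg z-\pi/4|<\alpha\},\qquad R\ge2,\quad 3\pi/5<\alpha<5\pi/8 .
$$
As $z\to\infty$ in a sector, $\arg\log z\to0$, so $\log z$ eventually lies in any given sector. We identify holomorphic functions that agree for large real $z$.

Let $V$ be a complex Banach space, and let $\mathcal T_0(V)$ be the constants. For $r\ge1$, say that $f\in\mathcal T_r(V)$ if there are a sector $\Omega$, holomorphic maps $f,f_0,f_1,\ldots:\Omega\to V$, a rational $\beta$, an integer $m\ge1$, and constants $C$ and $\eta>0$ with two properties. First, for each $k$ and all sufficiently large $z\in\Omega$,
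$$
f_k(z)=z^{\beta-k/m}c_k(\log z),\qquad c_k\in\mathcal T_{r-1}(V). \tag{1}
$$
Second,
$$
\Bigl\|f(z)-\sum_{k<N}f_k(z)\Bigr\|\le|z|^{C-\eta N}\qquad\bigl(z\in\Omega,\ 0\le N\le\eta|z|^{5/6}\bigr). \tag{2}
$$

We may multiply $m$ by an integer, insert leading zero terms, or subtract finitely many leading terms, after adjusting $C,\eta,R$. Any two members can therefore be given the same $\beta$ and $m$. It follows that $\mathcal T_r(V)$ is a vector space, that it is closed under multiplication by rational powers of $z$, and that a pair of members belongs to $\mathcal T_r(V\times V')$.

By induction $\mathcal T_{r-1}\subseteq\mathcal T_r$. Put $\mathcal T=\bigcup_r\mathcal T_r$. Every monomial lies in $\mathcal T(\mathbb C)$.

**Proposition 1.** *Let $f\in\mathcal T(V)$.*

*(a) If $f\ne0$, then $f/\mathfrak m\to e$ on a sector, for some monomial $\mathfrak m$ and some $e\ne0$.*

*(b) If $f\to e$ and $\Phi$ is holomorphic near $e$ with values in a Banach space $V'$, then $\Phi\circ f\in\mathcal T(V')$. The classes $\mathcal T$ are also closed under bounded bilinear maps.*

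*(c) The shift $f(z-1)$ lies in $\mathcal T(V)$, and some $Y\in\mathcal T(V)$ satisfies $Y(z+1)-Y(z)=f(z)$.*

*Proof.* Steps 1–4 are inductions on $r$, and each is immediate for $r=0$.

**Step 1: leading terms.** Suppose all $c_k$ vanish. Then all $f_k$ vanish on $\Omega$. Taking $N$ as large as possible in (2) gives $\|f(z)\|\le\exp(-c|z|^{5/6})$ for large $z$, with $c>0$. The set $\Omega$ contains a translate of a full sector of opening $2\alpha>6\pi/5$. By the Phragmén–Lindelöf principle, a holomorphic function that is $O(\exp(-c|z|^\rho))$ on a sector of opening greater than $\pi/\rho$ vanishes. Applying linear functionals gives $f=0$.

Otherwise, let $c_k$ be the first nonzero coefficient. By induction,
$$
f_k=z^{\beta-k/m}\,\mathfrak m'(\log z)\,(e+o(1)),\qquad e\ne0 .
$$
Each later term is smaller by a power of $|z|$, and so is the remainder in (2) for a large fixed $N$. This proves (a).

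**Step 2: composition within $\mathcal T_r$.** If $f\to e$, Step 1 lets us take $\beta=0$, and then $c_0\to e$. After decreasing $\eta$ and increasing $R$, we may take $C=0$ in (2) for $N\ge1$. Indeed, halving $\eta$ handles all large $N$, and each of the finitely many other remainders is $O(|z|^{-N/(2m)})$. Hence $\|f_k(z)\|\le2|z|^{-\eta k}$ for $1\le k<N$.

Fix a large $z$ and an admissible $N\ge1$, and put
$$
G(\xi)=\Phi\Bigl(\sum_{k<N}\xi^kf_k(z)\Bigr).
$$
On $|\xi|\le|z|^{\eta/2}$ the argument of $\Phi$ is $e+o(1)$, so $G$ is holomorphic and uniformly bounded there. Its Taylor coefficients of order $k<N$ are $g_0=\Phi(f_0)$ and
$$
g_k=\sum_{j\ge1}\frac1{j!}\sum_{\substack{k_1+\dots+k_j=k\\k_i\ge1}}D^j\Phi(f_0)[f_{k_1},\dots,f_{k_j}].
$$
These are holomorphic on one sector and do not depend on $N$. They have the form (1), by both assertions of (b) at level $r-1$.

Cauchy's estimate gives $G(1)-\sum_{k<N}g_k=O(|z|^{-\eta N/2})$. Also $\Phi(f)-G(1)=O(|z|^{-\eta N})$. Both bounds are uniform in $N$, so $\Phi\circ f$ satisfies (2).

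For a bilinear map, multiply both arguments by $z^{-A}$ so that they tend to zero, apply what was just proved, and multiply by $z^{2A}$. This proves (b).

**Step 3: averaging within $\mathcal T_r$.** Let $\mathcal K$ be the closed cone $-\pi/8\le\arg w\le5\pi/8$, and let $\mathcal K^+$ be the set of points within distance one of it. Let $\mu$ be a complex measure on $\mathcal K^+$ with $\int e^{c|w|}d|\mu|<\infty$ for some $c>0$. We claim that
$$
z\mapsto\int f(z+w)\,d\mu(w)\quad\text{lies in }\mathcal T_r(V). \tag{3}
$$
Special cases are the shift in (c) and, by Cauchy's formula on the unit circle, the derivative.

Restrict $z$ to a sector with $\alpha'<\alpha$. The angle between $z$ and any $w\in\mathcal K$ is at most $\alpha'+3\pi/8<\pi$. So there is $\delta\in(0,\frac12)$ with the following property for large $z$: if $w\in\mathcal K^+$ or $|w|\le2\delta|z|$, then $z+w\in\Omega$ and $|z+w|\ge\delta|z|$.

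Assume $C\ge0$ and $\eta\le1$, and let $N\le\eta(\delta|z|)^{5/6}$. For such $w$ and $k<N$, (2) gives
$$
\|f_k(z+w)\|\le2(|z|+|w|)^C|z|^{-\eta k/2}.
$$
The remainder after $N$ terms obeys the same bound with $k=N$.

For $J\ge1$ it follows that
$$
\Bigl\|f_k(z+w)-\sum_{j<J}\frac{w^j}{j!}f_k^{(j)}(z)\Bigr\|
\le C_1(|z|+|w|)^C|z|^{-\eta k/2}\Bigl(\frac{|w|}{\delta|z|}\Bigr)^J .
$$
To see this, use Cauchy's estimates on the circle of radius $2\delta|z|$. Sum the tail of the Taylor series if $|w|\le\delta|z|$, and bound each term on the left separately otherwise.

The exponential moment gives $\int(1+|w|)^C|w|^Jd|\mu|\le(C_2J)^J$. Take $J=\lceil(N-k)/m\rceil\le|z|^{5/6}$. Then $(C_2J/(\delta|z|))^J\le|z|^{-J/7}$ for large $z$. Integrating and summing over $k<N$ shows that the function (3) differs from $\sum_{l<N}g_l$ by $O(|z|^{C+1-\eta'N})$, where
$$
g_l=\sum_{k+jm=l}\frac{f_k^{(j)}}{j!}\int w^jd\mu,\qquad \eta'=\min\Bigl\{\frac\eta2,\frac1{7m}\Bigr\}.
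$$
Finally,
$$
\frac{d}{dz}\bigl[z^a\psi(\log z)\bigr]=z^{a-1}(\psi'+a\psi)(\log z). \tag{4}
$$
Since $\mathcal T_{r-1}$ is closed under differentiation by induction, each $g_l$ has the form (1). This proves (3).

**Step 4: a member of $\mathcal T_r$ has an antiderivative in $\mathcal T_{r+1}$.** By (4), integrating a term $z^{a-1}c(\log z)$ means solving $\psi'+a\psi=c$. For $a=0$, induction gives $\psi\in\mathcal T_r$. For $a\ne0$, take
$$
\psi(u)=-\int_0^{\infty\omega}e^{aw}c(u+w)\,dw,
$$
with $\omega=1$ if $a<0$ and $\omega=e^{5\pi i/8}$ if $a>0$. This lies in $\mathcal T_{r-1}$ by Step 3.

We may therefore subtract finitely many terms and assume $\beta\le-2$ and $C\le-2$. Put $F(z)=-\int_z^\infty f$ and $F_k(z)=-\int_z^\infty f_k$, integrating radially. Estimate (2) holds along the whole ray and integrates to (2) for $F$. For large $z$, $F_k$ equals the antiderivative $z^a\psi(\log z)$ found above, because both tend to zero. So (1) holds as well.

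**Step 5: summation.** Let $F'=f$, and let $\mathcal C=-\frac12+\partial\mathcal K$, oriented upwards. Put
$$
Y(z)=\frac1{2\pi i}\int_{\mathcal C}F(z+w)\frac{\pi^2}{\sin^2\pi w}\,dw .
$$
The kernel decays exponentially on $\mathcal C$, so $Y\in\mathcal T(V)$ by Step 3. The kernel has period one, and its only pole between $\mathcal C$ and $\mathcal C+1$ is $w=0$. Thus $Y(z+1)-Y(z)$ is the residue there, which is $F'(z)=f(z)$. ∎

## C Proof of Theorem 1

### C.1 Passing to a limit of the weights

For an ordered abelian group $\Gamma$, a *Hahn series* is a formal sum $\sum_\gamma a_\gamma X^\gamma$ with well-ordered support. We use two published facts.

*Neumann's lemma* (Neumann, 1949). If $S,S'\subseteq\Gamma$ are well ordered, so is $S+S'$, and each of its elements has finitely many representations. If $S\subseteq\Gamma_{>0}$ is well ordered, so is the set of all finite sums from $S$, and each of these arises from finitely many sequences.

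Hahn series over a commutative ring can therefore be multiplied, and a series with positive support can be substituted into any power series. The real Hahn series form a field $\mathbb H$, ordered by the sign of the first nonzero coefficient. An element bounded by a real number has the form $a_0+h$, where $h$ has positive support. A real-analytic function $\phi$ acts on it by $\phi(a_0+h)=\sum_j\phi^{(j)}(a_0)h^j/j!$.

*Embedding theorem* (van den Dries, Macintyre and Marker, 1994, §§2–3). Every ultrapower of $\mathbb R$ embeds as an ordered field in such an $\mathbb H$, with $\Gamma$ divisible. The embedding fixes $\mathbb R$ and commutes with every real-analytic function restricted to a compact interval.

Suppose part (a) fails. Then for each $L$ there are parameters $\theta_L$ of budget $B$ that succeed for all $n\le L$. Take a nonprincipal ultrafilter on the values of $L$. Each parameter, and each gate value on each fixed input, defines an element of the ultrapower and hence of $\mathbb H$.

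These elements satisfy the gate equations, because every attention sum is finite and, by clipping, every analytic function is applied on a compact interval. Greedy generation depends on finitely many comparisons. So the resulting model over $\mathbb H$ generates $y(n)$ as token $T+1$ for every $n$.

### C.2 Tame sequences

Let $\mathcal R_N(V)$ consist of the real-analytic maps $[N,\infty)\to V$ that agree for large arguments with a member of $\mathcal T(V)$. Call a sequence $a(n)\in\mathbb H$ *tame* if there are an integer $N$ and a Hahn series $A=\sum_\gamma A_\gamma X^\gamma$ over the ring $\mathcal R_N(\mathbb C)$ such that
$$
a(n)=\sum_\gamma A_\gamma(n)X^\gamma\qquad\text{for all integers }n\ge N .
$$
The same $N$ must serve for every $\gamma$. Constant sequences are tame. So are sums, products and delays of tame sequences, by Proposition 1.

**Lemma 1.** *Let $a$ be tame.*

*(i) The sign of $a(n)$ is eventually constant.*

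*(ii) If $a$ is eventually positive, then $a^\rho$ is tame for every rational $\rho$.*

*(iii) If $a$ is bounded by a real number and $\phi$ is real-analytic on $\mathbb R$, then $\phi(a)$ is tame.*

*Proof.* (i) If $A=0$, then $a$ is eventually zero. Otherwise let $A_\gamma$ be its first nonzero coefficient. Being analytic on $[N,\infty)$, it does not vanish identically near infinity. Proposition 1(a) gives $A_\gamma/\mathfrak m\to e\ne0$. The number $e$ is real, because $A_\gamma$ is real at integers. So $a(n)$ eventually has the sign of $e$.

(ii) Increase $N$ so that $\operatorname{Re}A_\gamma>0$ on $[N,\infty)$. By Proposition 1(b), every rational power $A_\gamma^\rho=\mathfrak m^\rho(A_\gamma/\mathfrak m)^\rho$ lies in $\mathcal R_N(\mathbb C)$. Write $A=A_\gamma X^\gamma(1+H)$, where $H$ has positive support, and expand $(1+H)^\rho$ by the binomial series.

(iii) By the proof of (i), $A$ has no negative exponents. The coefficient $A_0$ is bounded at integers, so it has a real limit by Proposition 1(a). Increase $N$ so that $A_0$ stays in a disc about this limit on which $\phi$ is holomorphic. Then $\sum_j\phi^{(j)}(A_0)(A-A_0)^j/j!$ is a Hahn series over $\mathcal R_N(\mathbb C)$ that represents $\phi(a)$. ∎

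**Lemma 2 (Attention).** *Let $v$ and the coordinates of $q$ and $k$ be tame, with $q$ and $k$ bounded by a real number. Then $\sum_{j=1}^ne^{q(n)\cdot k(j)}v(j)$ is tame.*

*Proof.* Choose a common $N$. The terms with $j<N$ and the term $j=n$ are tame by Lemma 1. It remains to treat $N\le j<n$.

Let $\bar q,\bar k\in\mathcal R_N(\mathbb C^d)$ be the coefficients of $X^0$ in $q$ and $k$. Both have limits at infinity. The difference $q(n)\cdot k(j)-\bar q(n)\cdot\bar k(j)$ has positive support. Expand its exponential as a power series. By Neumann's lemma, the summands are supported in one well-ordered set. Each coefficient is a finite sum, the same for all $n$ and $j$, of expressions
$$
F(n)\,e^{\bar q(n)\cdot\bar k(j)}\,G(j),\qquad F,G\in\mathcal R_N(\mathbb C).
$$
So it suffices to represent $\sum_{N\le j<n}e^{\bar q(n)\cdot\bar k(j)}G(j)$ by a member of $\mathcal R_N(\mathbb C)$, without increasing $N$.

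Take an open ball in $\mathbb C^d$ that contains the closure of the range of $\bar q$. Let $E$ be the Banach space of bounded holomorphic functions on this ball. The map $k\mapsto(\zeta\mapsto e^{\zeta\cdot k})$ is entire with values in $E$. By Proposition 1(b),
$$
f(x)=\bigl(\zeta\mapsto G(x)e^{\zeta\cdot\bar k(x)}\bigr)
$$
belongs to $\mathcal R_N(E)$.

Proposition 1(c) gives $Y\in\mathcal T(E)$ with $Y(x+1)-Y(x)=f(x)$ for large $x$. For a large integer $M$, the formula $Y(x)=Y(x+M)-\sum_{i<M}f(x+i)$ extends $Y$ analytically to $[N,\infty)$, and the difference equation holds there. Subtract a constant so that $Y(N)=0$.

The required sum is the function $Y(n)$ evaluated at the point $\bar q(n)$. Point evaluation is a holomorphic map from the ball to $E^*$, and the pairing of $E$ with $E^*$ is bounded and bilinear. So $x\mapsto Y(x)(\bar q(x))$ lies in $\mathcal R_N(\mathbb C)$, by Proposition 1(b). ∎

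### C.3 Completing the proof

Fix a digit string $z$. By induction over the circuit, all sequences of all gates are tame:

- Affine gates, products and delays preserve tameness.
- ReLU and $\nu$ are covered by Lemma 1(i) and (ii), and smooth activations by (iii).
- The numerator and denominator of a softmax head are each a sum as in Lemma 2, plus finitely many tame terms. The denominator is positive, so its reciprocal is tame.
- A linear head is built from products and prefix sums. Prefix sums are the case $q=k=0$ of Lemma 2.

By Lemma 1(i), every difference of logits has an eventually constant sign. There are finitely many strings $z$ of length at most $T$, so the first $T+1$ generated tokens are eventually independent of $n$. This contradicts the choice of $y$ and proves (a).

For (b), run the same induction with real parameters and $\Gamma=\{0\}$. Then apply Proposition 1(a) to each sequence and to its difference sequence. ∎

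## D Proof of Theorem 2(a)

We may assume $T\le\log_bL\le p$, since otherwise the bound is trivial. Implicit constants depend only on $b$ and the length of the longest path. Fix a string $z$ of $T$ digits. On the inputs $\vdash\mathtt s^n\#z$ with $n\le L$, every gate is bounded by $2^{O(p)}$.

Say that a sequence on $\{1,\dots,L\}$ has *cost* $K$ if the following holds for every $P\ge p$. The domain splits into at most $KP^{O(1)}$ intervals, and on each interval the sequence is within $2^{-P}$ of a polynomial of degree $P^{O(1)}$.

Every gate is $2^{O(p)}$-Lipschitz in its inputs, in the supremum norm and on the relevant range. To approximate its output within $2^{-P}$, we may therefore replace its inputs by approximations of accuracy $2^{-P'}$, where $P'$ is a large multiple of $P$. Taking a common refinement of their partitions multiplies the number of intervals by $p^{O(1)}$.

**Lemma 3.** *Every gate other than a softmax head preserves cost.*

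*Proof.* This is clear for affine gates, products and delays. A prefix sum of a piecewise polynomial is piecewise polynomial on the same intervals, with degree larger by one. This handles linear heads.

Each remaining gate is a scalar function. On the relevant range it is within $2^{-P'}$ of a piecewise polynomial with $O(P')$ pieces and degree $O(P')$:

- ReLU and clipping are piecewise linear.
- For $\nu$, use Taylor polynomials on the intervals of $x\ge0$ over which $x+\varepsilon$ doubles.
- GELU and SiLU are within $2^{-P'}$ of ReLU outside an interval of length $O(P')$. Within distance one of that interval they are holomorphic and $O(P')$, so Taylor polynomials on unit intervals suffice.

A nonconstant polynomial meets each breakpoint at most as often as its degree. Composition therefore multiplies the number of intervals and the degree by $P^{O(1)}$. ∎

**Lemma 4.** *A softmax head whose inputs have cost $K$ has cost $BK$. If no head precedes it, it has cost $1$.*

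*Proof.* Take all inputs to be exactly piecewise polynomial. Cut the intervals wherever a query or key polynomial equals $\pm2B$. Each resulting integer interval then spans a real interval $I=[a,a']$ on which those polynomials are bounded by $2B$. Intervals that consist of one point need no further work.

**Step 1: fix the range of summation.** Split the integers of $I$ into $O(\log L)$ intervals $J$. Each is a single point or is contained in $[a+3h,a+4h]$ for some integer $h\ge1$.

Choose a polynomial $\chi$ of degree $O(P')$ with values in $[0,1]$ on $[a,a+4h]$. Require it to be within $2^{-P'}$ of $1$ on $[a,a+h]$, and within $2^{-P'}$ of $0$ on $[a+2h,a+4h]$. By Hoeffding's inequality, we can take $\chi(j)=\Pr[\operatorname{Bin}(r,\frac{j-a}{4h})\le\frac{3r}8]$ with $r=O(P')$.

For $n\in J$, list the visible positions with multiplicities:

- the start symbol, the visible suffix tokens and the spaces $j<a$, with multiplicity $1$;
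- the spaces $a\le j\le a+2h$, with multiplicity $\chi(j)$;
- the spaces $n-i$ for $0\le i\le3h$, with multiplicity $1-\chi(n-i)$.

Every visible position has total multiplicity within $2^{-P'}$ of one. Up to an error $2^{O(p)-P'}$, the head therefore equals
$$
\frac{\sum_i\omega_i(n)e^{s_i(n)}v_i(n)}{\sum_i\omega_i(n)e^{s_i(n)}} . \tag{5}
$$
Here the index set has size $O(L)$ and does not depend on $n$. The multiplicities $\omega_i$, scores $s_i$ and values $v_i$ are polynomials of degree $P^{O(1)}$.

Put $m=\max_is_i$. At integers of $J$, the denominator of (5) lies between $\frac12e^{m(n)}$ and $O(L)e^{m(n)}$.

**Step 2: follow the largest score.** Rescale the real span of $J$ to $u\in[0,1]$. There $|s_i|\le4dB^2$. Markov's inequality for polynomials gives $|s_i'|,|s_i''|\le A^2$ for some $A\ge1$ with $A\le BP^{O(1)}$.

The function $m(u)+A^2u^2/2$ is a maximum of convex functions. It is therefore convex, and its slopes lie in $[-2A^2,2A^2]$. Cut $[0,1]$ at the multiples of $1/A$, and wherever this slope passes a multiple of $A$. This makes $O(A)$ intervals.

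On each of them, both the convex function and $A^2u^2/2$ are within $1$ of affine functions. So $m$ is within $2$ of an affine function $\lambda$. By Taylor's theorem, each $s_i$ is within $1$ of an affine function $\lambda_i$. In particular $\lambda_i-\lambda\le3$.

**Step 3: approximate all weights on one partition.** On an interval from Step 2, write
$$
e^{s_i-\lambda}=e^{\lambda_i-\lambda}\,e^{s_i-\lambda_i}.
$$
The second factor is approximated by $O(P')$ terms of the exponential series. The first factor is entire, and its modulus is at most $e^3$ on the vertical strip over the interval.

Cover the points that correspond to integers by $O(\log L)$ subintervals, each a single point or no longer than its distance to the two ends. On each subinterval, the Taylor series of the first factor about the midpoint converges with ratio at most $1/3$, uniformly in $i$.

After multiplication by $e^{-\lambda}$, the numerator and denominator of (5) are thus approximated by polynomials of degree $P^{O(1)}$. The scaled denominator lies in $[e^{-2}/2,O(L)]$, so its reciprocal is handled like $\nu$ in Lemma 3. In total $I$ splits into $AP^{O(1)}$ intervals, which proves the first claim.

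If no head precedes this one, its inputs are constant on each of $O(1)$ intervals. The scores $s_i$ are then constant, and we can take $A=1$. ∎

By Lemmas 3 and 4, all logits have cost $B^{D-1}$.

Let $S_z$ be the set of $n\in\{1,\dots,L\}$ for which the model generates $z$ followed by $0$. On $\vdash\mathtt s^n\#z$, consider at each step the differences between the logit of the prescribed token and the other logits. If $n\in S_z$, all these differences are at least $2^{-p}$. If $n\notin S_z$, one of them is at most $-2^{-p}$, at the first step where the model departs from the prescription.

The signs of the approximating polynomials for $P=p+1$ therefore decide membership in $S_z$. So $S_z$ is a union of at most $B^{D-1}p^{O(1)}$ intervals. It contains only multiples of $b$, so each interval is a single point.

The $b^T$ sets $S_z$ cover the multiples of $b$ in $\{1,\dots,L\}$. Hence $\lfloor L/b\rfloor\le b^TB^{D-1}p^{O(1)}$. ∎

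## E Proofs of Theorem 2(b) and Theorem 3

Put $\kappa=C\ln L$, where $C$ is a large constant. We describe the intended values first and bound the errors at the end.

### E.1 Two uses of a head

**Sums.** Give the start symbol score $\kappa$ and value $0$. Give each other position a score $\sigma_j\in[-O(\log L),0]$ and a bounded value $v_j$. Multiplying the output by $e^\kappa$ gives $\sum_je^{\sigma_j}v_j$, with error $O(L^{2-C})$. This is the saturation device of Shaffy et al., and it needs budget $O(\sqrt{\log L})$.

With zero scores, the first layer computes at each position its index $j$, the number $n$ of spaces so far, and the number $t$ of digits so far. With scores $-t\ln b$, the second layer computes $\sum_{i\le t}d_ib^{-i}$, where $d_1,d_2,\dots$ are the generated digits. It also computes $\sum_{i\le t}b^{-i}$, and hence $b^{-t}$.

**Folds.** Let $\tau_Q(x)=\operatorname{dist}(x,Q\mathbb Z)$ for an integer $Q\ge2$. We show that one layer computes $\tau_Q(x)$ with budget $O(M\sqrt{\log L})$, at any position from $\#$ onwards, provided $0\le x\le\min\{MQ,n+1\}$.

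Let $\xi=x/Q$, clipped to $[0,M]$, and let $i_j=\min\{j,M\}$. Both $\lfloor\xi\rfloor$ and $\lceil\xi\rceil$ occur among the visible $i_j$. For $\sigma\in\{0,\frac12\}$, use the scores $-\kappa(\xi-i_j-\sigma)^2$. They are inner products of three-dimensional vectors of norm $O(M\sqrt\kappa)$.

From the values $i_j$ and $i_j^2$ we obtain the attention mean $a_\sigma$ of $\xi-i_j-\sigma$. For $\sigma=0$ we also obtain the attention mean $u$ of $(\xi-i_j)^2$. Put $\delta=\operatorname{dist}(\xi,\mathbb Z)$.

- If $\delta\le0.4$, the nearest integer wins by a score gap of at least $\kappa/5$. So $|a_0|=\delta$, up to $L^{O(1)-C/5}$.
- If $\delta\ge0.1$, then in the same way $\frac12-|a_{1/2}|=\delta$, up to the same error.
- The attention weights have entropy at most $\ln(3L)$. So $\delta^2\le u\le\delta^2+\ln(3L)/\kappa\le\delta^2+0.01$.

Let $\lambda$ be the piecewise linear function of $u$ that equals $1$ for $u\le0.04$ and $0$ for $u\ge0.09$. If $\lambda>0$ then $\delta<0.3$, and if $\lambda<1$ then $\delta>0.1$. Therefore
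$$
Q\Bigl(\lambda|a_0|+(1-\lambda)\bigl(\tfrac12-|a_{1/2}|\bigr)\Bigr)
$$
approximates $Q\delta=\tau_Q(x)$.

### E.2 Writing digits

Suppose an integer $0\le y<Q=Rb^T$ is available after the second layer, where $R$ is a positive integer. We generate the $T$ digits of $\lfloor y/R\rfloor$, most significant first.

After $t<T$ correct digits, the model knows $S=Q\sum_{i\le t}d_ib^{-i}$ and the integer $U=Qb^{-t-1}$. Give digit $c$ the logit
$$
-\bigl(y-S+\tfrac12-(c+\tfrac12)U\bigr)^2 .
$$
The correct digit $\lfloor(y-S)/U\rfloor$ wins by at least $U\ge1$.

For Theorem 3, take $y=n$, $R=1$ and $T=\lceil\log_b(L+1)\rceil$. This uses two layers and no folds.

### E.3 The last digit

For Theorem 2(b), put
$$
M=\bigl\lceil((L+1)/b^T)^{1/(D-1)}\bigr\rceil,\qquad R=bM^{D-2},\qquad Q=Rb^T .
$$
Since $n+1\le MQ$, the second layer can compute $y=\tau_Q(n)$ and $y'=\tau_Q(n+1)$. These differ by at most one.

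Generate the $T$ digits of $\lfloor y/R\rfloor$ as in E.2. Afterwards $S=R\lfloor y/R\rfloor$, and both $|y-S|$ and $|y'-S|$ are at most $\min\{R,n+1\}$. Layers $3,\dots,D$ fold these two numbers with periods $bM^{D-3},\dots,b$.

Every period, and $S$, is a multiple of $b$. So none of these operations changes $\tau_b$. We end with two integers in $[0,b]$ that determine $\tau_b(n)$ and $\tau_b(n+1)$.

This pair determines $n\bmod b$. Indeed, two distinct residues $n,n'$ with the same pair would satisfy $n\equiv-n'$ and $n+1\equiv-n'-1$. That forces $b=2$ and then $n\equiv n'$.

A fixed table, built from ReLU gates and products, now gives the last digit with margin one. A ReLU test of $t=T$ switches between this table and the logits of E.2.

**Errors.** In both constructions, each sum or fold has error $L^{O(1)-C/5}$. There are boundedly many stages, and each has Lipschitz constant at most $CL^{O(1)}$. The implicit exponents do not depend on $C$. For $C$ large, every logit is therefore within $1/4$ of its intended value, and every margin is at least $1/2$.

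All weights are $L^{O(1)}$, so the dynamic range is $O(\log L)$. The budget is $O(M\sqrt{\log L})$ in Theorem 2(b) and $O(\sqrt{\log L})$ in Theorem 3. ∎
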